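# How Moderate Must Distributional Exploration Be? The Exact Price of Per-Sample Worst Cases under Additive Style Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Moderately distributional exploration trains a classifier against the worst style of each sample. Its goal, however, is the worst domain, in which all samples share one style distribution. If too many styles are explored, an uninformative predictor can minimize the training objective. We determine how much can be explored when styles act as translations of $\mathbb R^m$, classifiers are unrestricted, and risk is the population zero-one risk.

Let $K$ be a convex body of domain shifts and $B$ a compact set explored for each sample. For binary labels, we compute exactly the largest ratio, over all tasks, of the optimal per-sample risk to the optimal worst-domain risk. For $0<\delta\le1$, and up to universal constants, this ratio is at most $1+\delta$ precisely when $B$ fits inside $\delta$ times the Fisher information ellipsoid of a distribution on $K$. For every $K$, the largest such $B$ has $\operatorname{vol}(B)^{1/m}\asymp\delta\operatorname{vol}(K)^{1/m}/\sqrt m$.

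The main step is a dimension-free reverse Stam inequality for convex bodies. It also proves Naor's isomorphic reverse isoperimetric conjecture.

## 1. Introduction

Domain generalization (DG) asks for a classifier that remains accurate on domains absent from training. Distributionally robust optimization (DRO) pursues this goal by minimizing the largest risk over a set of domains. When the set is too large, the optimal predictor may stop distinguishing the classes. This is known as the low confidence issue (Hu et al., 2018).

Dai et al. (2023) address it with moderately distributional exploration (MODE), which makes two changes to DRO. The adversary may alter only the style of an input. The maximum also moves inside the expectation, so that every sample receives its own worst style. The second change removes the need to estimate a worst distribution, but it strengthens the adversary. Their target risk bound accordingly contains the optimal value of the training objective, which grows with the explored set. They identify this trade-off and leave that term unestimated.

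This raises the question behind the word "moderately". *Suppose one classifier is accurate on every domain shifted by an element of $K$. Which sets $B$ can be explored per sample without destroying that accuracy?*

We answer it for additive style shifts in $\mathbb R^m$, unrestricted classifiers and population zero-one risk, in the worst case over tasks.

- **The exact price.** For binary labels, the ratio of the two optimal risks is governed exactly by how much a distribution on $K$ can overlap its translates by $B-B$. With more labels the same formula holds within a factor of two.
- **The right shape.** For convex $K$, every compact set of small price lies in an ellipsoid whose price exceeds one by a comparable amount.
- **The right size.** For every convex body $K$, the largest set of price at most $2$ is smaller than $K$ by a factor $\Theta(\sqrt m)$ in $\operatorname{vol}^{1/m}$.

The last result requires a distribution on an arbitrary convex body that is as insensitive to translation as a Gaussian of comparable volume. We construct one as an infinite weighted average of restricted Gaussians. The construction also shows that every origin-symmetric convex body has a volume-preserving linear image within a factor of three of a convex body with isoperimetric quotient $O(\sqrt m)$. Naor (2024) conjectured this, and we know of no earlier proof.

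## 2. Related Work

### 2.1 Domain Generalization and Robust Optimization

Montasser, Shao and Abbe (2024) study the worst risk over transformations shared by all samples, and contrast it with per-sample adversarial risk. Mummadi et al. (2019) examine shared perturbations empirically. Montasser (2026) and Hanneke and Shaeiri (2026) obtain sample complexity bounds for the per-sample objective. Those bounds measure excess risk over the optimal per-sample risk, while we study the optimal risk itself.

For a given binary task, that risk has an optimal transport formula (Bhagoji et al., 2019; Pydi and Jog, 2020). Our upper bound on it averages a classifier over shifts, as in the Hunt–Stein theorem (Bondar and Milnes, 1981) and randomized smoothing (Cohen et al., 2019). The rounding step follows the one for node multiway cut (Garg et al., 2004). Yang et al. (2020) study the choice of smoothing distribution and prove dimension barriers for smoothing certificates. Our lower bound applies to every classifier.

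### 2.2 Reverse Isoperimetry

Ball (1991) showed that every convex body has an affine image with isoperimetric quotient $O(m)$, and the cube shows that this order is optimal. Naor (2024) conjectured that, for symmetric bodies, allowing a constant-factor perturbation reduces it to the Euclidean order $\sqrt m$. He established versions of the conjecture for many families, and for general bodies up to a logarithmic factor. For the cube, a suitable smooth density appears in work on foams (Kindler et al., 2008; Alon and Klartag, 2009).

Our proofs use several existing tools:

- the position of maximal Gaussian measure (Bobkov, 2011);
- the construction of Stein kernels from a Poincaré inequality (Courtade et al., 2019);
- the coupling of Mineka (1973);
- the three-fold convolution bound of Bobkov, Chistyakov and Götze (2014).

Integration by parts with a decaying residual is familiar from Hairer and Mattingly (2006). The main new ingredient is Lemma 2, which applies that idea to Stein kernels and obtains dimension-free Fisher information without enlarging a convex support.

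## 3. Learning Setups

Throughout, $K\subset\mathbb R^m$ is a convex body, meaning a compact convex set with nonempty interior. The set $B\subset\mathbb R^m$ is nonempty and compact. We write $|K|$ for volume. The constants $c,C$, and those implicit in $\asymp$, are positive and universal.

**Style Shifts.** A *task* with $k\ge2$ labels consists of:

- a standard Borel space $\mathcal X$;
- a jointly Borel action $(s,x)\mapsto T_sx$ of $\mathbb R^m$, so that $T_0x=x$ and $T_sT_v=T_{s+v}$;
- a random pair $(X,Y)\in\mathcal X\times\{0,\dots,k-1\}$.

For example, $T_s$ may multiply the Fourier amplitudes in $m$ frequency bands by $e^{s_1},\dots,e^{s_m}$, or shift the channel means of a feature map. A target domain is the law of $(T_SX,Y)$, where $S\in K$ is independent of $(X,Y)$.

**Model and Risks.** A classifier is any Borel map from $\mathcal X$ to the labels. Its worst-domain risk and per-sample risk are

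$$
R^{\rm dom}_K(f)=\sup_{s\in K}\mathbb P\big(f(T_sX)\ne Y\big),\qquad
R^{\rm sam}_B(f)=\mathbb P\big(\exists v\in B:\ f(T_vX)\ne Y\big).
$$

The second event is analytic, hence universally measurable. These risks correspond to objectives (8) and (9) of Dai et al., with mechanism $\mathbf G(s,x)=T_sx$.

**Problem 1 (Price of Exploration).** Determine $\Pi_k(K,B)$, the infimum of all $p\ge0$ such that every task with $k$ labels satisfies

$$
\inf_g R^{\rm sam}_B(g)\le p\,\inf_f R^{\rm dom}_K(f).
$$

The price is infinite if no such $p$ exists. We write $\Pi=\Pi_2$.

**Overlap.** Let $\mu_u$ be the translate of a measure $\mu$ by $u$. Total variation distance is normalized to lie in $[0,1]$. Define

$$
\theta(K,B)=\sup_{\mu}\ \inf_{u\in B-B}\big(1-\operatorname{TV}(\mu,\mu_u)\big),
$$

where $\mu$ ranges over probability measures on $K$.

**Fisher Information.** For a compactly supported probability measure $\mu$, let $J_\mu(u)$ be the least $L^2$ such that

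$$
\Big|\int\partial_ug\,d\mu\Big|\le L\,\|g\|_{L^2(\mu)}\quad\text{for all smooth }g. \tag{1}
$$

Call $\mu$ *regular* if $J_\mu(u)<\infty$ for all $u$. The Riesz theorem then gives a score $\xi\in L^2(\mu;\mathbb R^m)$ with $\int\nabla g\,d\mu=\int g\xi\,d\mu$. In this case $\mu$ has a density $p$ with $\xi=-\nabla p/p$, and $J_\mu(u)=u^\top J_\mu u$ for the usual Fisher matrix $J_\mu=\int\xi\xi^\top d\mu$. This matrix is positive definite, as one sees by taking $g$ linear in (1).

The *Fisher ellipsoid* of $\mu$ is $E_\mu=\{u:J_\mu(u)\le1\}$. Set

$$
\sigma(K,B)=\inf\{t>0:\ B-B\subset tE_\mu\text{ for some regular }\mu\text{ on }K\}.
$$

## 4. Learning Strategy

### 4.1 Motivation

Consider two inputs with different labels that differ by a shift $u\in B-B$. Per-sample exploration can move them to the same point, so one of them must be lost.

A domain shift moves both inputs by the same vector. If that vector has law $\mu$, the two inputs can be confused only on the common part of $\mu$ and $\mu_u$. The price is therefore small when one distribution on $K$ nearly coincides with all of its translates by $B-B$. We show that this is the only consideration, and then find the best distribution.

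### 4.2 Theoretical Insights

Theorem 1 computes the price. Theorem 2 expresses it through ellipsoids, and Theorem 3 finds the largest of those ellipsoids. All proofs are in Appendix A.

**Theorem 1 (Exact Price).** *For every $k\ge2$,*

$$
\frac1{\theta(K,B)}\le\Pi_k(K,B)\le\frac{2-2/k}{\theta(K,B)}.
$$

*In particular, $\Pi(K,B)=1/\theta(K,B)$. Moreover, for every $\eta>0$ there is a balanced binary task in which a constant classifier minimizes $R^{\rm sam}_B$, while another classifier has $R^{\rm dom}_K\le\theta(K,B)/2+\eta$.*

The last statement exhibits the low confidence issue. When $\theta$ is small, the task is easy on every target domain, yet the per-sample objective is minimized by ignoring the input.

**Theorem 2 (Shape of Exploration).** *With $\sigma=\sigma(K,B)$,*

$$
\Pi(K,B)\ge1+\frac{\sigma}{600},\qquad\text{and}\qquad
\Pi(K,B)\le\frac1{1-\sigma/2}\ \text{ if }\sigma<2.
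$$

Thus $\Pi-1\asymp\sigma$ whenever either quantity is at most one. The set $B$ need not be convex.

**Theorem 3 (Reverse Stam Inequality).** *Every convex body $K\subset\mathbb R^m$ has a volume-preserving affine image $K'$ that carries a regular log-concave probability measure $\mu$ with*

$$
J_\mu\preceq C\,|K|^{-2/m}I. \tag{2}
$$

*If $K=-K$, the map can be chosen linear and $\mu$ even.*

Stam's inequality gives $(\det J_\mu)^{1/m}\ge2\pi e\,|K|^{-2/m}$ for every regular $\mu$ on $K$. Hence (2) is optimal up to the constant for each individual body.

**Corollary 1 (Size of Exploration).** *Every convex body $K$ has a centered ellipsoid $E$ such that*

$$
|E|^{1/m}\ge c\,\frac{|K|^{1/m}}{\sqrt m},\qquad
\Pi(K,\delta E)\le1+\delta\quad(0<\delta\le1).
$$

*Conversely, for every $\delta>0$, any compact $B$ with $\Pi(K,B)\le1+\delta$ lies in an ellipsoid $E'$ with $|E'|^{1/m}\le C\delta|K|^{1/m}/\sqrt m$.*

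**Corollary 2 (Symmetric Style Sets).** *Let $m\ge2$. Suppose that $K$ and $B$ are invariant under a closed group of orthogonal maps acting irreducibly on $\mathbb R^m$. Then*

$$
\sigma(K,B)\asymp\frac{\operatorname{diam}B}{|K|^{1/m}}.
$$

**Corollary 3 (Isomorphic Reverse Isoperimetry).** *For every convex body $K=-K\subset\mathbb R^m$, there are $A\in SL_m(\mathbb R)$ and a convex body $L=-L$ with*

$$
AK\subset L\subset3AK,\qquad
\operatorname{per}(L)\le C\sqrt m\,|L|^{(m-1)/m}.
$$

*Here $\operatorname{per}$ denotes surface area. Moreover, the first Dirichlet eigenvalue of $AK$ is at most $Cm|K|^{-2/m}$.*

**The Trade-off of $B$.** Suppose $0\in B$, and consider the population zero-one version of the MODE objective,

$$
R^\beta=(1-\beta)R^{\rm dom}_{\{0\}}+\beta R^{\rm sam}_B,\qquad 0<\beta\le1.
$$

It lies between $\beta R^{\rm sam}_B$ and $R^{\rm sam}_B$. If $g$ minimizes it to within $\eta$ and the price is finite, then

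$$
R^{\rm dom}_B(g)\le\frac{\Pi_k(K,B)\,\inf_fR^{\rm dom}_K(f)+\eta}{\beta}.
$$

This bounds the previously unestimated term by the best achievable worst-domain risk. Corollary 1 identifies the largest volume of $B$ for which the multiplier stays bounded.

## 5. Realization

The proof of Theorem 3 specifies the exploration set. Rescale the style coordinates so that $|K|=1$, and let $\gamma$ be the standard Gaussian measure.

1. Choose a volume-preserving affine image $K'=AK+b$ that maximizes $\gamma(K')$.
2. Let $\nu$ be $\gamma$ conditioned on $K'$. Its covariance is $aI$, where $c\le a\le1$.
3. For $0<\delta\le1$, explore the ellipsoid $B=\{v:\|Av\|_2\le\delta a/11\}$.

The distribution that certifies this choice is the law of

$$
\sum_{j\ge1}\frac a3\Big(1-\frac a3\Big)^{j-1}X_j,\qquad X_j\sim\nu\text{ independently}.
$$

It is supported in $K'$, and Lemma 2 bounds its Fisher matrix by $27a^{-2}I$. Theorem 2 then gives $\Pi(K,B)\le1+\delta$.

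## 6. Examples

Corollary 2 determines the largest factor $\rho$ for which $\Pi(K,\rho K)\le2$.

| Domain shifts $K$ | $\lvert K\rvert^{1/m}$ | $\operatorname{diam}K$ | Largest $\rho$ |
|---|---|---|---|
| Unit $\ell_p$ ball, $2\le p\le\infty$ | $\asymp m^{-1/p}$ | $\asymp m^{1/2-1/p}$ | $\asymp m^{-1/2}$ |
| Unit $\ell_p$ ball, $1\le p\le2$ | $\asymp m^{-1/p}$ | $2$ | $\asymp m^{-1/p}$ |
| Centered simplex of $m+1$ mixing weights | $\asymp m^{-1}$ | $\sqrt2$ | $\asymp m^{-1}$ |

For $\ell_p$ balls, these orders are the reciprocals of the known separation moduli (Naor, 2024).

The simplex shows that shrinking the original set can be wasteful. A Euclidean ball of radius $c/m$ also has price at most $2$. In $\operatorname{vol}^{1/m}$, it is larger than the largest admissible simplex by a factor of order $\sqrt m$.

**Limitation.** The price is a worst case over tasks, and a particular task may tolerate more exploration. Our results concern population risks and unrestricted classifiers, and we make no computational claim. We treat a fixed set of additive shifts. The implementation of MODE instead mixes the styles of randomly drawn images, and its sample-dependent sets are not covered.

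## 7. Conclusion

For additive style shifts and unrestricted classifiers, the cost of replacing the worst domain by the worst style of each sample is geometric. In the binary case it is exactly the reciprocal of an overlap. Up to constants, the sets that keep it bounded are the subsets of Fisher ellipsoids, and the largest of them is smaller than the convex set of domain shifts by a factor $\sqrt m$ in $\operatorname{vol}^{1/m}$.

## A. Proofs

### A.1 Cited Results

Besides Sion's minimax theorem, Lusin's separation theorem (Kechris, 1995), the coarea formula and standard closure properties of log-concave measures, we use four results.

**(F1) Brascamp–Lieb.** If $\nu$ is the standard Gaussian conditioned on a convex body, then $\operatorname{Var}_\nu g\le\int\|\nabla g\|^2d\nu$ for every smooth $g$.

**(F2) Klartag–Lehec.** If the uniform measure on a convex body of volume one has mean zero and covariance $\ell^2I$, then $\ell\le C$.

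By Markov's inequality, half the volume of such a body lies within distance $\ell\sqrt{2m}$ of the origin. Consequently, for a universal $C_0$,

$$
\gamma(K)\ge\tfrac12(2\pi)^{-m/2}e^{-\ell^2m}\ge e^{-C_0m}. \tag{3}
$$

**(F3) Bobkov–Chistyakov–Götze.** Suppose three independent real random variables have densities whose total variations, as functions on $\mathbb R$, are at most $b_1,b_2,b_3$. Then their sum has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$.

**(F4) Stam.** A regular $\mu$ with differential entropy $h(\mu)$ satisfies $e^{2h(\mu)/m}\operatorname{tr}J_\mu\ge2\pi em$.

Apply a volume-preserving linear map that makes $J_\mu$ scalar, and use $h(\mu)\le\log|K|$. For regular $\mu$ on $K$, this gives

$$
(\det J_\mu)^{1/m}\ge2\pi e\,|K|^{-2/m}. \tag{4}
$$

### A.2 Proof of Theorem 1

**Upper bound.** Fix a probability measure $\mu$ on $K$ with

$$
\theta_\mu:=\inf_{u\in B-B}\big(1-\operatorname{TV}(\mu,\mu_u)\big)>0.
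$$

Given a classifier $f$, put $e(x,y)=\mu\{s:f(T_sx)\ne y\}$. This function is Borel, and Fubini's theorem gives $\mathbb Ee(X,Y)\le R_K^{\rm dom}(f)$.

Suppose $T_vx=T_{v'}x'$ with $v,v'\in B$, and let $y\ne y'$. Then $x'=T_ux$ for $u=v-v'$, so

$$
e(x',y')=\mu_u\{s:f(T_sx)\ne y'\}.
$$

For every $s$, the label $f(T_sx)$ differs from at least one of $y,y'$. Therefore

$$
e(x,y)+e(x',y')\ge(\mu\wedge\mu_u)(\mathbb R^m)\ge\theta_\mu. \tag{5}
$$

Choose thresholds with $t_y+t_{y'}\le\theta_\mu$ for all $y\ne y'$. By (5), the analytic sets

$$
\{T_vx:\ v\in B,\ e(x,y)<t_y\}
$$

are pairwise disjoint. Lusin's theorem gives a Borel classifier $g$ that equals $y$ on the $y$th set. It satisfies

$$
R_B^{\rm sam}(g)\le\mathbb P\big(e(X,Y)\ge t_Y\big).
$$

Now draw a label $y^*$ uniformly and, independently, $t$ uniformly from $[0,\theta_\mu/2]$. Set $t_{y^*}=\theta_\mu-t$, and $t_y=t$ for the other labels. For a fixed label $y$ and a fixed value $e=z\theta_\mu/2$,

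$$
\mathbb P(e\ge t_y)\le\Big(1-\frac1k\Big)\min(z,1)+\frac{(z-1)_+}{k}\le\Big(1-\frac1k\Big)z.
$$

Some choice of thresholds thus gives $R_B^{\rm sam}(g)\le(2-2/k)R_K^{\rm dom}(f)/\theta_\mu$. Optimize over $f$ and $\mu$.

**Lower bound.** Let $\mathcal C$ be the convex hull of the functions

$$
s\mapsto h(s)+1-h(s+u),\qquad u\in B-B,\quad h:\mathbb R^m\to[0,1]\text{ continuous}.
$$

For fixed $\mu$ and $u$, the infimum over $h$ of the integral of this function is $1-\operatorname{TV}(\mu,\mu_u)$. The probability measures on $K$ form a weakly compact convex set. Sion's theorem gives

$$
\theta(K,B)=\sup_\mu\inf_{\varphi\in\mathcal C}\int\varphi\,d\mu
=\inf_{\varphi\in\mathcal C}\max_{s\in K}\varphi(s).
$$

Hence there are finitely many $u_i,h_i$ and probability weights $\pi_i$ such that

$$
\sum_i\pi_i\big(h_i(s)+1-h_i(s+u_i)\big)\le\theta(K,B)+2\eta\qquad(s\in K). \tag{6}
$$

Take $\mathcal X=\mathbb R^m\times[0,1]^2$, with $T_s$ translating the first component. Let $U,V$ be uniform on $[0,1]$ and $Y$ a fair bit, all independent. Choose a Borel index $i(U)$ with law $\pi$, and set

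$$
X=(Yu_{i(U)},U,V),\qquad f(z,U,V)=\mathbf 1\{V<h_{i(U)}(z)\}.
$$

The error of $f$ under shift $s$ is half the left side of (6). Thus $R_K^{\rm dom}(f)\le\theta(K,B)/2+\eta$.

For fixed $(U,V)$, write $u_{i(U)}=v-v'$ with $v,v'\in B$. Shifting the input of label $0$ by $v$, and the input of label $1$ by $v'$, produces the same point. Every classifier therefore has $R_B^{\rm sam}\ge1/2$, and a constant classifier attains this value.

The same task can be regarded as having $k$ labels. Letting $\eta\to0$ proves the lower bound, including the case $\theta(K,B)=0$. ∎

### A.3 Proof of Theorem 2

Let $\mu$ be regular, and let $g$ be smooth with $|g|\le1$. By (1), the derivative of $t\mapsto\int g(s+tu)\,d\mu(s)$ has absolute value at most $\sqrt{J_\mu(u)}$. Hence

$$
\operatorname{TV}(\mu,\mu_u)\le\tfrac12\sqrt{J_\mu(u)}.
$$

It follows that $\theta(K,B)\ge1-\sigma/2$, and Theorem 1 gives the upper bound.

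For the lower bound, we may assume that $B$ has at least two points and that $\theta(K,B)>0$, since the other cases are immediate. Take any $\mu$ on $K$ with $\theta_\mu>0$. Compact support implies $\theta_\mu<1$.

If $\theta_\mu\le1/2$, Lemma 1 applied to $D=B-B$ gives

$$
\sigma\le74/\theta_\mu\le148\,(1/\theta_\mu-1).
$$

If $\theta_\mu>1/2$, put $d=1-\theta_\mu$ and $n=\lfloor1/(2d)\rfloor\ge1/(4d)$. The triangle inequality gives $\operatorname{TV}(\mu,\mu_{nu})\le nd\le1/2$ for every $u\in B-B$. Lemma 1, applied to $D=n(B-B)$, yields $n\sigma\le148$. Thus

$$
\sigma\le592\,d\le592\,(1/\theta_\mu-1).
$$

Let $\theta_\mu$ approach $\theta(K,B)$ and apply Theorem 1. ∎

### A.4 Proof of Theorem 3

By scaling, assume $|K|=1$. Maximize $\gamma(AK+b)$ over $A\in SL_m(\mathbb R)$ and $b\in\mathbb R^m$.

A maximizer exists. Indeed, if $A$ leaves every compact set, its least singular value tends to zero. The minimal width of $AK$ then tends to zero, and so does $\gamma(AK+b)$. If $A$ stays bounded and $\|b\|\to\infty$, the measure again tends to zero. When $K=-K$, we maximize with $b=0$ fixed.

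Let $K'$ be the maximizing body. Some competitor has mean zero and scalar covariance, so (3) gives $\gamma(K')\ge e^{-C_0m}$. Let $\nu$ be $\gamma$ conditioned on $K'$.

Differentiation with respect to $b$ shows that $\nu$ has mean zero. In the symmetric case this holds automatically. For a symmetric matrix $H$ of trace zero, optimality also gives

$$
0=\frac{d}{dt}\Big|_{t=0}\gamma(e^{tH}K')=-\int_{K'}x^\top Hx\,d\gamma(x).
$$

Therefore $\operatorname{Cov}(\nu)=aI$ for some $a>0$.

The density of $\nu$ is at most $(2\pi)^{-m/2}e^{C_0m}$. Since Gaussians maximize entropy for a given covariance,

$$
\frac m2\log(2\pi)-C_0m\le h(\nu)\le\frac m2\log(2\pi ea).
$$

Thus

$$
a\ge e^{-2C_0-1}. \tag{7}
$$

By (F1), Lemma 2 applies. It gives a regular measure $\mu$ on $K'$ with $J_\mu\preceq27e^{4C_0+2}I$.

This measure is a weak limit of convolutions of log-concave measures, so it is log-concave. It is even when $\nu$ is even. ∎

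### A.5 Proofs of the Corollaries

**Corollary 1.** The Euclidean unit ball has $\operatorname{vol}^{1/m}\asymp m^{-1/2}$. Hence

$$
|E_\mu|^{1/m}\asymp m^{-1/2}(\det J_\mu)^{-1/(2m)}. \tag{8}
$$

Pull the measure of Theorem 3 back to $K$, which preserves $\det J_\mu$, and set $E=E_\mu/2$. Equation (8) gives the volume bound. Since $\delta E-\delta E=\delta E_\mu$, Theorem 2 gives

$$
\Pi(K,\delta E)\le(1-\delta/2)^{-1}\le1+\delta.
$$

Conversely, $\Pi(K,B)\le1+\delta$ implies $\sigma\le600\delta$. For some regular $\mu$ on $K$ and any $b_0\in B$, we then have $B\subset b_0+601\delta E_\mu$. Apply (4) and (8). ∎

**Corollary 2.** Scale both sets so that $|K|=1$. By irreducibility, an invariant vector is zero and an invariant symmetric matrix is scalar. Both the uniform measure on $K$ and the Gaussian conditioned on $K$ are therefore centered, with scalar covariance.

Thus (3) and (7) hold without changing the position of $K$. Lemma 2 gives $\mu$ on $K$ with $J_\mu\preceq CI$, and so $\sigma\le C\operatorname{diam}B$.

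For the reverse inequality, choose $u\in B-B$ with $\|u\|=\operatorname{diam}B$. Let $O$ be Haar distributed on the group. Then $Ou\in B-B$ and $\mathbb E(Ou)(Ou)^\top=\|u\|^2I/m$. By the arithmetic–geometric mean inequality and (4), every regular $\mu$ on $K$ satisfies

$$
\sup_{v\in B-B}J_\mu(v)\ge\frac{\|u\|^2}{m}\operatorname{tr}J_\mu\ge2\pi e\,\|u\|^2.\qquad∎
$$

**Corollary 3.** Assume $|K|=1$, and take $K'=AK$ and the even log-concave measure $\mu$ from Theorem 3. Let $Z\sim\mu$, and let $U$ be independent and uniform on $2K'$.

The density $F$ of $Z+U$ is even and log-concave. It vanishes outside $3K'$, and it equals its maximum $1/|2K'|$ throughout $K'$. For $0<t<\max F$, the set $L_t=\{F>t\}$ is therefore symmetric and convex, with

$$
K'\subset L_t\subset3K'.
$$

Let $\xi$ be the score of $\mu$. For every smooth vector field $\Phi$ with $\|\Phi\|\le1$,

$$
\int F\operatorname{div}\Phi=\mathbb E\langle\Phi(Z+U),\xi(Z)\rangle\le\sqrt{\operatorname{tr}J_\mu}\le C\sqrt m.
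$$

The coarea formula gives $\int_0^{\max F}\operatorname{per}(L_t)\,dt\le C\sqrt m$, while $\int_0^{\max F}|L_t|\,dt=1$. Some $t$ therefore satisfies $\operatorname{per}(L_t)\le C\sqrt m\,|L_t|$. Take $L=\overline{L_t}$ and use $|L|^{1/m}\le3$.

Finally, let $p$ be the density of $\mu$. The function $\sqrt p\in H^1(\mathbb R^m)$ vanishes outside $K'$, has unit $L^2$ norm, and has Dirichlet energy $\operatorname{tr}J_\mu/4\le Cm$. This proves the eigenvalue bound. ∎

### A.6 Necessary Lemmas

The first lemma turns overlap at a finite shift into a bound on Fisher information.

**Lemma 1.** *Let $\mu$ be a probability measure on a convex body $K$, let $D\subset\mathbb R^m$, and let $0<\theta\le1$. Suppose that $\operatorname{TV}(\mu,\mu_u)\le1-\theta$ for every $u\in D$. Then some regular measure $\mu'$ on $K$ satisfies $\sqrt{J_{\mu'}(u)}\le74/\theta$ for every $u\in D$.*

*Proof.* For $j\ge0$, put $n_j=\lceil2(j+1)/\theta\rceil$. Take independent $X_{j,i}\sim\mu$, and define

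$$
S=\sum_{j\ge0}2^{-j}\sum_{i=1}^{n_j}X_{j,i},\qquad
W=\sum_{j\ge0}2^{-j}n_j\le\frac8\theta+2\le\frac{10}\theta.
$$

By convexity, $V=S/W$ lies in $K$. Its law does not depend on any direction $u$. Fix a nonzero $u\in D$.

*Step 1: small shifts.* The overlap assumption gives a measure $\kappa$ of mass $\theta$ with $\kappa\le\mu$ and $\kappa_u\le\mu$. Define a coupling $(X,X')$ of $\mu$ with itself as follows:

- place mass $\kappa(dx)/2$ on $(x,x+u)$;
- place mass $\kappa(dx)/2$ on $(x+u,x)$;
- place the remaining mass $\mu-(\kappa+\kappa_u)/2$ on the diagonal.

Then $X-X'$ equals $u$ or $-u$ with probability $\theta/2$ each, and is zero otherwise.

Fix $l\ge0$. We couple $S+2^{-l}u$ with a copy $S'$ of $S$ by processing the blocks $j=l,l-1,\dots,0$ in that order. On entering block $j$, the current difference is $2^{-j}u$. Use the coupling above on successive summands until one pair differs. The difference then either vanishes or doubles, with equal probability.

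If it vanishes, stop with success. If it doubles, move to block $j-1$. Stop with failure if no pair in a block differs, or if the difference doubles in block $0$. Couple all unused summands identically. Given the past, each pair has both marginals equal to $\mu$, so both sums have the required law.

Block $j$ is reached with probability at most $2^{j-l}$. Once it is reached, no pair differs with probability $(1-\theta)^{n_j}\le e^{-2(j+1)}$. The probability of failure is therefore at most

$$
2^{-l}\Big(\frac12+\sum_{j\ge0}2^je^{-2(j+1)}\Big)\le2^{-l}.
$$

With $t_l=2^{-l}/W$, we conclude that

$$
\operatorname{TV}\big(\operatorname{law}(V),\operatorname{law}(V+t_lu)\big)\le Wt_l. \tag{9}
$$

*Step 2: conditional densities.* Write $V=V^\perp+Zu$ with $V^\perp\perp u$. Let $\rho$ be the conditional law of $Z$ given $V^\perp$. The left side of (9) equals $\mathbb E\operatorname{TV}(\rho,\rho_{t_l})$. By Fatou's lemma,

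$$
b:=2\liminf_{l\to\infty}\frac{\operatorname{TV}(\rho,\rho_{t_l})}{t_l}
\quad\text{satisfies}\quad\mathbb Eb\le2W.
$$

Taking difference quotients shows that $|\int\varphi'\,d\rho|\le b\|\varphi\|_\infty$ for all smooth compactly supported $\varphi$. Almost surely, $\rho$ thus has a density of total variation at most $b$.

*Step 3: three copies.* Take independent copies $V_1,V_2,V_3$ and condition on their orthogonal components. By (F3), the conditional Fisher information of $Z_1+Z_2+Z_3$ has expectation at most $\frac32(2W)^2=6W^2$.

Apply (1) conditionally and then use Cauchy–Schwarz. The law of $V_1+V_2+V_3$ has $J(u)\le6W^2$. The average $\bar V=(V_1+V_2+V_3)/3\in K$ therefore has

$$
\sqrt{J(u)}\le\sqrt{54}\,W<73.5/\theta.
$$

Finally, let $U$ be independent with any regular law on $K$. Such a law exists because $K$ has interior. Let $\mu'$ be the law of $(1-\varepsilon)\bar V+\varepsilon U$, with $\varepsilon=1/200$. Conditioning on $\bar V$ shows that $\mu'$ is regular. Conditioning on $U$ shows that

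$$
\sqrt{J_{\mu'}(u)}\le\frac{73.5}{(1-\varepsilon)\theta}\le\frac{74}\theta.\qquad∎
$$

The second lemma turns a Poincaré inequality into a bound on Fisher information, while staying in the same convex set.

**Lemma 2.** *Let $\nu$ be a probability measure on a convex body $K$, with mean zero and covariance $aI$, where $a>0$. Suppose that*

$$
\operatorname{Var}_\nu g\le\int\|\nabla g\|^2d\nu\quad\text{for all smooth }g.
$$

*Put $q=1-a/3$ and $w_j=(1-q)q^{j-1}$. For independent $X_j\sim\nu$, the law $\mu$ of $Z=\sum_{j\ge1}w_jX_j$ is supported in $K$, is regular, and satisfies*

$$
J_\mu\preceq\frac{27}{a^2}I.
$$

*Proof.* Testing the Poincaré inequality on linear functions gives $a\le1$. The weights are positive and sum to one, so $Z\in K$.

*Step 1: a Stein kernel.* For $X\sim\nu$ and $v\in\mathbb R^m$, Cauchy–Schwarz and the Poincaré inequality give

$$
\big|\mathbb E[g(X)\langle X,v\rangle]\big|\le\sqrt a\,\|v\|\,\big(\mathbb E\|\nabla g(X)\|^2\big)^{1/2}.
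$$

Apply the Riesz theorem on the closure of the gradients in $L^2(\nu;\mathbb R^m)$. The representing vector field is linear in $v$. We obtain a matrix-valued function $\tau$ such that

$$
\mathbb E[g(X)\langle X,v\rangle]=\mathbb E\langle\nabla g(X),\tau(X)v\rangle,\qquad
\mathbb E\|\tau(X)v\|^2\le a\|v\|^2. \tag{10}
$$

Taking $g$ linear shows that $\mathbb E\tau(X)=aI$. It follows that

$$
\mathbb E\|v-\tau(X)v\|^2\le(1-2a+a)\|v\|^2=(1-a)\|v\|^2. \tag{11}
$$

*Step 2: a decaying residual.* Fix $v$, and define

$$
r_0=v,\qquad r_j=r_{j-1}-\tau(X_j)r_{j-1}.
$$

The vector $r_{j-1}$ depends only on $X_1,\dots,X_{j-1}$. By (11) and Bernoulli's inequality,

$$
\mathbb E\|r_j\|^2\le(1-a)^j\|v\|^2\le q^{3j}\|v\|^2.
$$

The terms of the series

$$
\Xi=\sum_{j\ge1}\frac{\langle X_j,r_{j-1}\rangle}{w_j}
$$

are martingale differences. The series therefore converges in $L^2$, with

$$
\mathbb E\Xi^2=a\sum_{j\ge1}\frac{\mathbb E\|r_{j-1}\|^2}{w_j^2}
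\le\frac{a\|v\|^2}{(1-q)^2}\sum_{j\ge1}q^{j-1}
=\frac{27}{a^2}\|v\|^2. \tag{12}
$$

*Step 3: integration by parts.* Let $g$ be smooth. Both $g$ and $\nabla g$ are bounded on $K$. Condition on all $X_i$ with $i\ne j$, which fixes $r_{j-1}$. Applying (10) to $g(Z)$ as a function of $X_j$ gives

$$
\mathbb E\Big[g(Z)\frac{\langle X_j,r_{j-1}\rangle}{w_j}\Big]
=\mathbb E\langle\nabla g(Z),\tau(X_j)r_{j-1}\rangle
=\mathbb E\langle\nabla g(Z),r_{j-1}-r_j\rangle.
$$

Sum over $j$. The right side telescopes, and $r_j\to0$ in $L^2$. Hence

$$
\mathbb E\,\partial_vg(Z)=\mathbb E[g(Z)\,\Xi].
$$

Cauchy–Schwarz and (12) now give (1) with $L=\sqrt{27}\,\|v\|/a$. Since $v$ was arbitrary, $\mu$ is regular and $J_\mu\preceq27a^{-2}I$. ∎
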